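# Exact estimation of break dates in large dimensional factor models with too many factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how least squares dates breaks in factor loadings when too many factors are fitted. Once the fitted factors can span the loadings on both sides of a break, every candidate date fits the common component perfectly, and the date appears to be lost. We show that it is not: a spare factor removes more noise than one that must absorb misplaced observations. For errors correlated across units or over time, a grid search over short windows recovers all break dates exactly for every fixed overspecification. With serially independent errors, some factors may be arbitrarily weak. A search over the whole sample has a phase transition. With white noise, $s$ spare factors and one break at fraction $\pi^0$ that adds $d<s$ loading directions, it is exact if $2\sqrt{\pi^0(1-\pi^0)}>(1-d/s)^2$. Under the reverse inequality it converges to an explicit spurious date that does not depend on the break size.

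*JEL classification:* C13, C33, C38

*Keywords:* Break point; Factor model; Grid search; Overspecification; Random matrix; Super-consistency

## 1. Introduction

Factor models summarize a large panel by a few latent series, and over long samples their loadings often break. The number of factors and the break dates are then both unknown, and each is hard to estimate without the other. If a break adds $d$ directions to an $R$-dimensional loading space, the panel also follows a stable model with $R+d$ pseudo-factors (Breitung and Eickmeier, 2011). Criteria that ignore the break therefore select too many factors.

Results on break dates fall into two groups. The first locates a break approximately. Chen (2015) and Gurdogan and Menz (2026) estimate the break fraction consistently, Baltagi et al. (2017) obtain an $O_P(1)$ error, and Barigozzi et al. (2018) allow an overspecified factor number with a slowly diverging error bound. The second group proves super-consistency, meaning that the estimated dates equal the true ones with probability approaching one (w.p.a.1). Ma and Su (2018), Bai et al. (2020) and Ma and Tu (2023) do so by least squares. Duan et al. (2023, 2026) use a quasi-likelihood that requires the number of pseudo-factors, and the first of these papers counts the need for $R$ as a drawback of least squares. To our knowledge, no result covers least squares with enough factors to absorb the break.

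The procedure of Ma and Su (2018) has a special feature: it first isolates each break in a short window and then runs a least squares grid search inside that window. We ask whether this search needs $R$ at all, or only an upper bound $K$. If $K<R+d$, a badly misplaced date leaves a factor unfitted, which is the familiar source of identification. If $K\ge R+d$, nothing is left unfitted.

The date turns out to be identified by the way the fit overfits. Consider white noise of variance $\sigma^2$, with $N$ series and $n$ periods. A principal component that tracks a strong factor removes about $\sigma^2(N+n)$ of noise, whereas a spare one removes about $\sigma^2(\sqrt N+\sqrt n)^2$. Diverting a spare component to misplaced observations thus costs up to $2\sigma^2\sqrt{Nn}$. We show that a single misplaced observation already incurs a fraction of this cost, and we draw three conclusions.

1. The grid search is super-consistent for every fixed $K\ge R$. Combined with a simple scan, it gives the number of breaks and their exact dates without estimating any factor number.
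2. The global search maximizes an explicit limit criterion. For one break and white noise, it is exact on one side of a sharp boundary and inconsistent on the other.
3. These results allow error dependence in one dimension of the panel. With weak dependence in both, the grid search can fail with one spare factor.

There are two main difficulties. The residual sum of squares is of order $NT$, but it must be evaluated up to $o(T)$ uniformly over intervals. Also, the eigenvalues created by misplaced observations range from below the noise level to order $NT$, so no single perturbation regime applies.

The excess degrees of freedom of a noise component go back to Mandel (1971). For signals of the same order as the noise, the eigenvalue limits we use are those of the spiked-model literature (Bai and Yao, 2012; Benaych-Georges and Nadakuditi, 2012; Onatski, 2012; Liu et al., 2023). We also borrow its finite-rank reduction, and derive a version with vanishing additive error at all signal strengths. Moon and Weidner (2015) and Liao et al. (2026) show that spare factors are harmless for regression coefficients. In our problem the spare factors supply the identification.

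Section 2 defines the estimators, Section 3 gives the theory, and Section 4 treats an unknown number of breaks. Section 5 concludes, and the appendix contains the proofs.

## 2. The factor model and estimation procedure

We write $\|A\|$ and $\|A\|_{\rm sp}$ for the Frobenius and spectral norms, $P_A$ for the projection onto the columns of $A$, and $M_A=\mathbb I-P_A$. For symmetric matrices, $\mu_j(A)$ is the $j$th largest eigenvalue, and $A\succeq B$ means that $A-B$ is positive semidefinite. A scalar added to a matrix is multiplied by $\mathbb I$.

### 2.1. The factor model

Let $1=t_0^0<t_1^0<\dots<t_{m+1}^0=T+1$. We observe the $N$-vectors

$$X_t=\alpha_\kappa F_t+e_t,\qquad t\in I_\kappa=[t_\kappa^0,t_{\kappa+1}^0),\quad \kappa=0,\dots,m,$$

where $\alpha_\kappa$ is $N\times R$. For an interval $I$, write $X_I=C_I+E_I$ for the $N\times|I|$ matrices of observations, common components and errors. Let $C_t$ be the common component at date $t$, and let $E=E_{[1,T]}$.

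### 2.2. Two least squares searches

Fitting $K$ principal components on $I$ leaves the residual sum of squares

$$Q(I)=\min_{{\rm rank}(A)\le K}\|X_I-A\|^2=\sum_{j>K}\mu_j(X_IX_I^\top).$$

The *grid search* is Step III of Ma and Su (2018), with $K$ in place of $R$. Given windows $\bar S_1,\dots,\bar S_m$, put $\hat t_0=1$, $t_\kappa^*=\min\bar S_\kappa$ and $t^*_{m+1}=T+1$, and compute in turn

$$\hat t_\kappa\in\arg\min_{t\in\bar S_\kappa}\big\{Q([\hat t_{\kappa-1},t))+Q([t,t^*_{\kappa+1}))\big\}.\tag{2.1}$$

The *global search* $\tilde t=(\tilde t_1,\dots,\tilde t_m)$ minimizes $\sum_{j=0}^mQ([t_j,t_{j+1}))$ over all $1=t_0<t_1<\dots<t_{m+1}=T+1$.

## 3. Asymptotic theory

### 3.1. The residual sum of squares

**Assumption A1.** The integers $m$, $R$ and $K\ge R$ are fixed, $N/T\to c\in(0,\infty)$, and $t_\kappa^0/T\to\pi_\kappa^0$ with $0=\pi_0^0<\dots<\pi_{m+1}^0=1$.

**Assumption A2.** The loadings are nonrandom, with $\|\alpha_\kappa\|^2=O(N)$. The factors are independent of the errors and have bounded second moments. For some positive definite $\Sigma_F$,
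$$\max_{t\le T}\Big\|\sum_{l\le t}(F_lF_l^\top-\Sigma_F)\Big\|=O_P(T^{1/2}).$$

**Assumption A3.** One of the following holds.

(a) $E=\Omega_N^{1/2}Z$, where the entries of $Z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The matrices $\Omega_N$ are nonrandom and positive definite, their spectral distributions converge to a law $H$, and $\|\Omega_N\|_{\rm sp}\to\omega\equiv\max{\rm supp}\,H\in(0,\infty)$.

(b) The rows of $E$ are independent copies of a centered stationary Gaussian process with a continuous positive spectral density.

In case (b), $\Omega_p$ denotes the $p\times p$ autocovariance matrix, and Szegő's theorem supplies $H$ and $\omega$ with the same properties as in (a). A3 covers the three error designs simulated by Ma and Su (2018), but it is narrower than their theoretical conditions. Section 3.4 shows that some such restriction is needed.

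Let $\sigma^2=\int\lambda\,dH(\lambda)$. For $y>0$, $w>\omega$ and $u\ge0$, define

$$\psi_y(w)=w+y\int\frac{\lambda w}{w-\lambda}\,dH(\lambda),\qquad \ell_y=\inf_{w>\omega}\psi_y(w),\qquad h_y(u)=\inf_{w>\max(u,\omega)}\psi_y(w)-u.$$

To treat both cases together, set

- $(p,n)=(N,|I|)$ and $B_I=C_IC_I^\top/n$ under A3(a);
- $(p,n)=(|I|,N)$ and $B_I=C_I^\top C_I/n$ under A3(b).

For a $p\times p$ matrix $B\succeq0$, let $\nu_j=\mu_j(\Omega_p+B)$ and

$$\Phi_y(B)={\rm tr}\,B-\sum_{j\le K}\{\nu_j+h_y(\nu_j)\}.$$

Finally, let $W(I)=Q(I)-\|E_I\|^2$. Replacing $Q$ by $W$ changes neither search.

**Proposition 3.1.** *Under A1–A3, for each $\epsilon>0$ and uniformly over intervals with $|I|\ge\epsilon T$,*

$$W(I)=n\,\Phi_{p/n}(B_I)+o_P(T)\,\{1+|\Phi_{p/n}(B_I)|\}.$$

**Remark 3.1.** Under A3(a) with $\Omega_N=\sigma^2\mathbb I$, let $\theta_j=\mu_j(C_IC_I^\top)$ and $\bar\theta=\sigma^2\sqrt{Nn}$. The leading term is then

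$$\sum_{j>K}\theta_j+\sum_{j\le K}g(\theta_j)-K\sigma^2(\sqrt N+\sqrt n)^2,\qquad g(\theta)=\begin{cases}\theta,&\theta\le\bar\theta,\\ 2\bar\theta-\bar\theta^2/\theta,&\theta>\bar\theta.\end{cases}$$

The first sum is the usual lack of fit. The second is a bounded concave penalty on the rank of the common component. Overfitted least squares is therefore implicitly rank-penalized.

### 3.2. Estimation of the break dates by grid search

**Assumption A4.** For $\kappa=1,\dots,m$, the reciprocals of $N^{-1}\|M_{\alpha_{\kappa-1}}\alpha_\kappa F_{t_\kappa^0}\|^2$ and $N^{-1}\|M_{\alpha_\kappa}\alpha_{\kappa-1}F_{t_\kappa^0-1}\|^2$ are $O_P(1)$.

**Assumption A5.** $\liminf N^{-1}\mu_R(\alpha_\kappa^\top\alpha_\kappa)>0$ for each $\kappa$.

A4 is a projected form of Assumption A7 in Ma and Su (2018). Each observation adjacent to a break must lie away from the other regime's loading space, which excludes pure rotations and nested loading spaces. A5 says that all factors are strong.

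**Proposition 3.2.** *Assume A1–A4, and in case A3(b) assume also A5. Suppose that w.p.a.1 each window $\bar S_\kappa$, which may depend on the data, contains $t_\kappa^0$ and has length at most $\tau_T=o(T)$. Then, for every fixed $K\ge R$,*

$$\Pr(\hat t_1=t_1^0,\dots,\hat t_m=t_m^0)\to1.$$

**Remark 3.2.** Under A3(a), only the break has to be pervasive. The remaining factors may have any strength, including strengths at which they cannot be detected. Exact dating thus needs neither an eigenvalue gap nor a consistent estimator of $R$.

### 3.3. The global search

**Assumption A6.** For $0\le a\le b\le m$, the matrix $\alpha_{ab}=(\alpha_a,\dots,\alpha_b)$ has a fixed rank $r_{ab}$, and its nonzero singular values are of exact order $\sqrt N$. The limit $\beta_{ab}=\lim{\rm tr}(P_{\alpha_{ab}}\Omega_N)$ exists.

Let $L(0)=0$, and for $x>0$ let

$$L(x)=x\ell_{c/x}-c\sigma^2=\inf_{w>\omega}\Big\{xw+c\int\frac{\lambda^2}{w-\lambda}\,dH(\lambda)\Big\}.\tag{3.1}$$

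For $u<v$, let $a,\dots,b$ be the regimes whose intervals $(\pi_\kappa^0,\pi^0_{\kappa+1})$ meet $(u,v)$, and set

$$\gamma(u,v)=\begin{cases}(K-r_{ab})L(v-u)+\beta_{ab}(v-u),&r_{ab}\le K,\\-\infty,&r_{ab}>K.\end{cases}$$

Put $\gamma(u,u)=0$. For $0=\pi_0\le\pi_1\le\dots\le\pi_{m+1}=1$, define $G(\pi)=\sum_{j=0}^m\gamma(\pi_j,\pi_{j+1})$.

**Proposition 3.3.** *Assume A1, A2, A3(a) and A4–A6.*

(i) *The distance from $\tilde t/T$ to the set of maximizers of $G$ tends to zero in probability.*

(ii) *If $\pi^0$ is the only maximizer, then $\Pr(\tilde t=t^0)\to1$.*

For white noise, $L(x)=\sigma^2(x+2\sqrt{cx})$ and $\beta_{ab}=\sigma^2r_{ab}$. Writing $r_j$ for the rank on segment $j$, we have, wherever $G$ is finite,

$$G(\pi)=K\sigma^2+2\sigma^2\sqrt c\,\sum_{j=0}^m(K-r_j)\sqrt{\pi_{j+1}-\pi_j}.\tag{3.2}$$

True breaks keep the ranks low, while the square root favors segments of similar length. With one break, the conflict can be resolved explicitly.

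**Proposition 3.4.** *Under the conditions of Proposition 3.3, let $m=1$, $s=K-R$ and $d=r_{01}-R$.*

(i) *If $s\le d$, then $\Pr(\tilde t=t^0)\to1$.*

(ii) *Let $s>d$ and $\Omega_N=\sigma^2\mathbb I$. If*

$$2\sqrt{\pi^0(1-\pi^0)}>(1-d/s)^2,\tag{3.3}$$

*then $\Pr(\tilde t=t^0)\to1$. If the reverse strict inequality holds, then $\tilde t/T$ converges in probability to $\pi^*$ when $\pi^0<1/2$ and to $1-\pi^*$ when $\pi^0>1/2$, where*

$$\pi^*=\frac{(s-d)^2}{s^2+(s-d)^2}.$$

*This limit differs from $\pi^0$.*

**Remark 3.3.** Part (i) includes $K=R+d$, the number of pseudo-factors. In part (ii), neither the boundary nor the spurious limit depends on $\sigma^2$, $c$ or the size of the break. For example, take one true factor and a break at 15% of the sample. With $K=8$, the global search converges to $36/85\approx0.42$, while the grid search is exact. Table 1 gives further values. We make no claim at equality in (3.3).

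**Table 1.** Values implied by Proposition 3.4(ii) for $\pi^0<1/2$.

| $s/d$ | 2 | 3 | 4 | 7 |
|---|---|---|---|---|
| Global search fails for $\pi^0$ below | 0.016 | 0.052 | 0.087 | 0.161 |
| Spurious limit $\pi^*$ | 0.200 | 0.308 | 0.360 | 0.424 |

### 3.4. Errors correlated in both dimensions

**Proposition 3.5.** *There is a model with $m=R=1$ and $K=2$ that satisfies A1, A2, A4 and A5 and has the following properties.*

(i) *The errors are stationary and Gaussian, with $\max_{i,t}\sum_{j,l}|{\rm Cov}(e_{it},e_{jl})|=O(1)$.*

(ii) *If $\bar S_1$ contains $t_1^0+k$ for a nonrandom $k\to\infty$ with $k=o(T)$, then $\Pr(\hat t_1=t_1^0)\to0$.*

Summable covariances alone therefore do not suffice for Proposition 3.2.

## 4. Practical issues

### 4.1. The information criterion for the number of breaks

The robustness of the grid search does not carry over to the usual criterion for $m$. Suppose that $K\ge{\rm rank}(\alpha_{\kappa-1},\alpha_\kappa)$. By Proposition 3.1 and Lemma A.3(iv), deleting the $\kappa$th true break raises the residual sum of squares by $O_P(T)$, and its logarithm by $O_P(1/T)$. A penalty of larger order than $1/T$, such as that in the criterion $IC_2$ of Ma and Su (2018), then prefers to delete the break.

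### 4.2. A procedure that needs only an upper bound

The windows can instead be found without fitting factors, by a spectral norm scan in the spirit of Wang et al. (2021). For $\tau<t\le T-\tau+1$, let

$$\mathcal D(t)=\frac1{N\tau}\Big\|\sum_{l=t}^{t+\tau-1}X_lX_l^\top-\sum_{l=t-\tau}^{t-1}X_lX_l^\top\Big\|_{\rm sp}.$$

1. Flag the dates with $\mathcal D(t)>\rho$.
2. Split them into groups wherever consecutive flagged dates are more than $2\tau$ apart. Let $\hat m$ be the number of groups, and $\bar S_\kappa$ the smallest interval containing group $\kappa$.
3. Apply (2.1) with any $K\ge R$.

**Proposition 4.1.** *Assume A1–A4, and in case A3(b) assume also A5. If $\tau/T\to0$, $\rho\to0$ and $\rho\tau/\sqrt T\to\infty$, then w.p.a.1 $\hat m=m$ and $\hat t_\kappa=t_\kappa^0$ for all $\kappa$.*

One admissible choice is $\tau=\lfloor T^{3/4}\rfloor$ and $\rho=T^{-1/8}$.

## 5. Conclusion

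Spare factors can absorb a break completely, yet least squares still locates it, because absorbing the break reduces the amount of noise that can be fitted. This makes a local grid search exact under any fixed overspecification. The same overfitting pulls a global search toward the middle of the sample, and (3.3) determines which effect prevails. Our results are asymptotic and assume proportional $N$ and $T$ and a fixed number of breaks. Finite sample behavior, and sharp conditions under dependence in both dimensions, remain to be studied.

## Mathematical appendix

### A.1. Proof of Proposition 3.1

Let $(C,\mathcal E)=n^{-1/2}(C_I,E_I)$ under A3(a), and $(C,\mathcal E)=n^{-1/2}(C_I^\top,E_I^\top)$ under A3(b). In both cases $B_I=CC^\top$, and $\mathcal E$ is $p\times n$ with the law of $n^{-1/2}\Omega_p^{1/2}Z$. Let $U$ and $V$ be orthonormal bases of the column and row spaces of $C$. They have at most $(m+1)R$ columns. Put

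$$\mathcal U={\rm diag}(U,V),\qquad\mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

We use three published results.

**(F1)** (Silverstein, 1995; Silverstein and Choi, 1995.) If $p/n\to y$, the spectral distribution of $\mathcal E^\top\mathcal E$ converges in probability to a law $\varrho_y$ whose support has right endpoint $\ell_y$. Let $w_y(z)=1/\int(z-\lambda)^{-1}d\varrho_y(\lambda)$. For ${\rm Im}\,z>0$, this is the unique solution of $\psi_y(w)=z$ with ${\rm Im}\,w>0$. On $(\ell_y,\infty)$, it inverts the increasing branch of $\psi_y$ in $(\omega,\infty)$.

**(F2)** (Bai and Silverstein, 1998.) If $p/n\to y$, then $\|\mathcal E\|_{\rm sp}^2\to\ell_y$ in probability.

**(F3)** (Knowles and Yin, 2017, Theorem 3.16.) Suppose that the entries of $Z$ have all moments and that $p/n$ stays in a compact subset of $(0,\infty)$. Fix $x$ with ${\rm Im}\,x^2>0$ and ${\rm Re}\,x^2>\limsup\|\Omega_p\|_{\rm sp}(1+\sqrt{p/n})^2$. Define

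$$\Pi_y(x)={\rm diag}\Big(\frac wx(w-\Omega_p)^{-1},\ \frac xw\,\mathbb I_n\Big),\qquad w=w_y(x^2).$$

For all $\eta,k>0$, uniformly over nonrandom unit vectors $f,f'$,

$$\Pr\big(|f^\top[(x-\mathcal H(\mathcal E))^{-1}-\Pi_{p/n}(x)]f'|>\eta\big)=O(n^{-k}).$$

Knowles and Yin use a block rescaling of this resolvent, and define $w$ from the spectral distribution of $\Omega_p$. The latter may be replaced by $H$, because uniqueness in (F1) makes $w$ continuous in $(y,H)$ at nonreal $z$.

The function $\psi_y$ is convex, with $\psi_y'(w)=1-y\int\lambda^2(w-\lambda)^{-2}dH$. Hence $u+h_y(u)$ is nondecreasing and 1-Lipschitz, and it equals $\ell_y$ on $[0,\omega]$. Also, $h_y$ decreases continuously from $h_y(0)=\ell_y$ to $h_y(\infty)=y\sigma^2$. The definition gives $h_y\le h_{y'}\le(y'/y)h_y$ for $y\le y'$. Thus $\ell_y$ is continuous in $y$, and so is $\Phi_y(B)$, uniformly in $B$.

**Lemma A.1.** *Fix $\epsilon>0$. Uniformly over $|I|\ge\epsilon T$:*

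(i) *$\mu_j(\mathcal E\mathcal E^\top)=\ell_{p/n}+o_P(1)$ for each fixed $j$;*

(ii) *$\mathcal U^\top[(x-\mathcal H(\mathcal E))^{-1}-\Pi_{p/n}(x)]\,\mathcal U=o_P(1)$ for each fixed $x$ with $0<{\rm Im}\,x<1$ and sufficiently large real part.*

*Proof.* For intervals whose endpoints are fixed fractions of $T$, (i) follows from (F1) and (F2). Since $\mu_j(E_IE_I^\top)$ increases with $I$ and $\ell_y$ is continuous, bracketing by a finite grid gives uniformity.

If all moments exist, (ii) follows from (F3) by conditioning on the factors and taking a union bound over at most $T^2$ intervals. Otherwise we are in case (a). Truncate the entries of $Z$ at a fixed level and restandardize them, obtaining $Z'$. The entries of $Z-Z'$ are i.i.d. and centered, with a variance $\varsigma^2$ that vanishes as the level grows. By (F2),
$$\|Z-Z'\|_{\rm sp}/\sqrt T\to\varsigma(1+\sqrt c).$$
This bounds every submatrix at once. At nonreal $x$ the resolvent is Lipschitz in the spectral norm, so letting $\varsigma\to0$ proves (ii). ∎

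**Convention.** We can choose events, with limiting probability as close to one as we wish, on which the $O_P$ statements of A2 and A4 hold with fixed constants. By a diagonal argument, we can also require the errors in Lemma A.1 to be bounded by nonrandom null sequences. We do this for all $j$, all rational $\epsilon$, and all admissible $x$ with rational real and imaginary parts. It then suffices to prove each claim along arbitrary sequences of outcomes in these events and of intervals. Sections A.1–A.3 argue in this deterministic way, passing to subsequences on which $p/n\to y$.

**Lemma A.2.** *Let $|I|\ge\epsilon T$, $Y=C+\mathcal E$, $\tilde C=C+P_U\mathcal EP_V$ and $\tilde\nu_j=\mu_j(\Omega_p+\tilde C\tilde C^\top)$. Then $\|\tilde C-C\|\to0$, and for each fixed $j$,*

$$\mu_j(YY^\top)=\tilde\nu_j+h_y(\tilde\nu_j)+o(1).$$

*Proof. Step 1: a uniform resolvent bound.* Fix $\eta\in(0,1)$ and let

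$$\Delta(x)=x^2\,\mathcal U^\top[(x-\mathcal H(\mathcal E))^{-1}-\Pi_y(x)]\,\mathcal U.$$

By (F1), $w_y(z)\notin[0,\omega]$ for $z\notin[0,\ell_y]$, and $w_y(z)=z+O(1)$ at infinity. In particular, $\Pi_y(x)=x^{-1}\mathbb I+O(|x|^{-3})$. For large $T$, $\Delta$ is therefore analytic and uniformly bounded on $\{|x|^2>\ell_y+\eta/2\}\cup\{\infty\}$. Lemma A.1(ii) and Vitali's theorem give $\Delta\to0$ uniformly on $|x|^2\ge\ell_y+\eta$. Since $\Delta(\infty)=\mathcal H(U^\top\mathcal EV)$, the first claim follows.

Replace $\mathcal E$ by $\tilde{\mathcal E}=\mathcal E-P_U\mathcal EP_V$, so that $Y=\tilde C+\tilde{\mathcal E}$. The resulting function $\tilde\Delta$ still tends to zero uniformly, and now $\tilde\Delta(\infty)=0$. The maximum principle for $x\tilde\Delta(x)$ gives, uniformly on $|x|^2\ge\ell_y+\eta$,

$$\mathcal U^\top(x-\mathcal H(\tilde{\mathcal E}))^{-1}\mathcal U=\mathcal U^\top\Pi_y(x)\,\mathcal U+o(|x|^{-3}).\tag{A.1}$$

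*Step 2: counting eigenvalues.* Take $w\ge w^*\equiv w_y(\ell_y+\eta)>\omega$ and $x=\psi_y(w)^{1/2}$. Then $w\le x^2$ and $\Pi_y(x)\succeq x^{-1}\mathbb I$. Let $A(w)=\{U^\top(w-\Omega_p)^{-1}U\}^{-1}$. The inverse of the left side of (A.1) is within $\delta/x$, in spectral norm, of
$${\rm diag}\Big(\frac xwA(w),\ \frac wx\,\mathbb I\Big),$$
where $\delta\to0$ does not depend on $w$.

Let $n_-$ count negative eigenvalues. For positive definite $\Sigma$, symmetric $\Xi$, and $O$ with orthonormal columns, a Schur complement gives

$$n_-(\Sigma-O\Xi O^\top)=n_-\big((O^\top\Sigma^{-1}O)^{-1}-\Xi\big).\tag{A.2}$$

Write $\tilde C=UDV^\top$. The number of eigenvalues of $YY^\top$ above $x^2$ is $n_-(x-\mathcal H(Y))$. By (A.2), it lies between the two values of

$$n_-\begin{pmatrix}\frac xwA(w)\pm\frac\delta x&-D\\-D^\top&\frac{w\pm\delta}x\end{pmatrix}=n_-\Big(\big(1\pm\tfrac\delta w\big)A(w)\pm\frac{\delta(w\pm\delta)}{x^2}-DD^\top\Big).$$

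Since $0\preceq A(w)\preceq w\mathbb I$ and $w\le x^2$, the last matrix is within $3\delta$ of $A(w)-DD^\top$ for large $T$. The identity
$$f^\top A(w)f=\min\{v^\top(w-\Omega_p)v:\ U^\top v=f\}$$
shows that $A(w+u)\succeq A(w)+u$ for $u\ge0$. By (A.2) again, $n_-(A(w)-DD^\top)$ counts the $\tilde\nu_j$ above $w$. Hence, for all $w\ge w^*$,

$$\tilde\nu_j>w+3\delta\ \Longrightarrow\ \mu_j(YY^\top)>\psi_y(w)\ \Longrightarrow\ \tilde\nu_j>w-3\delta.$$

*Step 3: conclusion.* Taking $w=\max(w^*,\tilde\nu_j+3\delta)$ gives
$$\mu_j(YY^\top)\le\tilde\nu_j+h_y(\tilde\nu_j)+\eta+3\delta.$$
If $\tilde\nu_j>w^*+3\delta$, the first implication gives the lower bound $\tilde\nu_j+h_y(\tilde\nu_j)-3\delta$. Otherwise $\tilde\nu_j+h_y(\tilde\nu_j)\le\ell_y+\eta+3\delta$, while Weyl's inequality gives
$$\mu_j(YY^\top)\ge\mu_{j+(m+1)R}(\mathcal E\mathcal E^\top)=\ell_y+o(1).$$
Let $\eta\to0$. ∎

**Proof of Proposition 3.1.** Because $U^\top\tilde{\mathcal E}V=0$, we have $\|Y\|^2=\|\tilde C\|^2+\|\mathcal E\|^2+o(1)$. Lemma A.2 then gives $W(I)/n=\Phi_y(\tilde C\tilde C^\top)+o(1)$. It remains to replace $\tilde C$ by $C$. By Ky Fan's principle,

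$$\Phi_y(B)=\min_P\{{\rm tr}((\mathbb I-P)B)-{\rm tr}(P\Omega_p)\}-\sum_{j\le K}h_y(\nu_j),\tag{A.3}$$

where $P$ ranges over projections of rank $K$. Uniformly in $P$,

$$\big|\|(\mathbb I-P)\tilde C\|^2-\|(\mathbb I-P)C\|^2\big|\le o(1)\{1+\|(\mathbb I-P)C\|^2\}.$$

The other terms in (A.3) are bounded, so the minimum changes by $o(1+|\Phi_y(B_I)|)$. The numbers $\sqrt{\nu_j}$ are singular values of $(\Omega_p^{1/2},C)$ and change by $o(1)$. Since $u\mapsto h_y(u^2)$ is uniformly continuous, the last sum changes by $o(1)$. ∎

### A.2. Proof of Proposition 3.2

**Lemma A.3.** *Fix $y>0$, and let $B,B'\succeq0$.*

(i) *There is $c_0>0$ such that $B\succeq B'+ff^\top$ implies*
$$\Phi_y(B)-\Phi_y(B')\ge c_0\frac{\|M_{B'}f\|^2}{1+\|f\|^2}.$$
*In particular, $\Phi_y$ is monotone.*

(ii) *If ${\rm rank}(B)\le K$ and $B'\preceq(1+o(1))B$, then $\Phi_y(B')\le\Phi_y(B)+o(1)$.*

(iii) *If ${\rm rank}(B)=q\le K$ and $\mu_q(B)\to\infty$, then*
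$$\Phi_y(B)=-(K-q)\ell_y-qy\sigma^2-{\rm tr}(P_B\Omega_p)+o(1).$$

(iv) *$\Phi_y(B)=\sum_{j>K}\mu_j(B)+O(1)$.*

*Proof.* (i) Apart from at most one point, $-h_y'(u)$ equals either $1$ or, for some $u>\omega$, the quantity $y\int\lambda^2(u-\lambda)^{-2}dH$. So $-h_y'(u)\ge c_1(1+u)^{-2}$, with $c_1=\min(1,y\int\lambda^2dH)$. Both $u+c_1/(1+u)$ and $-h_y(u)+c_1/(1+u)$ are therefore nondecreasing. Since

$$\Phi_y(B)=\sum_{j>K}\nu_j-\sum_{j\le K}h_y(\nu_j)-{\rm tr}\,\Omega_p,$$

the map $B\mapsto\Phi_y(B)+c_1{\rm tr}(\mathbb I+\Omega_p+B)^{-1}$ is monotone. With $A=\mathbb I+\Omega_p+B'$, the Sherman–Morrison formula gives

$$\Phi_y(B)-\Phi_y(B')\ge c_1{\rm tr}\{A^{-1}-(A+ff^\top)^{-1}\}=\frac{c_1\|A^{-1}f\|^2}{1+f^\top A^{-1}f}.$$

Now use $A\succeq\mathbb I$ and $M_{B'}f=M_{B'}(\mathbb I+\Omega_p)A^{-1}f$.

(ii) By (i), it suffices to take $B'=(1+\eta)B$ with $\eta\downarrow0$. The minimizer in (A.3) for $B$ satisfies ${\rm tr}((\mathbb I-P)B)\le K\|\Omega_p\|_{\rm sp}$, so the minimum rises by $O(\eta)$. Each $\nu_j$ changes by a factor in $[1,1+\eta]$, and $h_y$ is continuous on $[0,\infty]$.

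(iii) For $j\le q$, $h_y(\nu_j)\to y\sigma^2$. For $q<j\le K$, we have $\nu_j\le\omega+o(1)$, so $\nu_j+h_y(\nu_j)\to\ell_y$. The remaining term ${\rm tr}B-\sum_{j\le q}\nu_j$ is the minimum in (A.3) taken over projections of rank $q$. Comparing its minimizer $P$ with $P_B$ gives
$$\tfrac12\mu_q(B)\|P-P_B\|^2\le{\rm tr}((\mathbb I-P)B)\le q\|\Omega_p\|_{\rm sp}.$$
Hence $\|P-P_B\|\to0$. The minimum lies between $-{\rm tr}(P\Omega_p)$ and $-{\rm tr}(P_B\Omega_p)$, which proves (iii).

(iv) Use $|\nu_j-\mu_j(B)|\le\|\Omega_p\|_{\rm sp}$ and the boundedness of $h_y$. ∎

**Lemma A.4.** *Assume A1–A4, and A5 in case A3(b). Let $I$ differ from $I_\kappa$ in $o(T)$ dates. If $I\subset I_\kappa$, then $W(I)=W(I_\kappa)+o(T)$. If $I\not\subset I_\kappa$, then $\liminf\{W(I)-W(I_\kappa)\}/T>0$.*

*Proof.* Let $I'=I\cap I_\kappa$. If $I\not\subset I_\kappa$, then $I$ contains a date $t\in\{t_\kappa^0-1,t_{\kappa+1}^0\}$. By A2 and A4, the vector $v=C_t/\sqrt N$ is bounded, and $\|M_{\alpha_\kappa}v\|$ is bounded away from zero.

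We construct $B'$ with three properties:

- $\Phi_y(B')=\Phi_y(B_{I_\kappa})+o(1)$;
- $B'=B_I$ if $I\subset I_\kappa$;
- otherwise $B_I\succeq B'+ff^\top$, with $f$ bounded and $\|M_{B'}f\|$ bounded away from zero.

The lemma then follows from Proposition 3.1 and Lemma A.3(i) and (iv).

*Case (a).* Take $B'=C_{I'}C_{I'}^\top/|I|$ and $f=C_t/\sqrt{|I|}$. By A2, both $B'$ and $B_{I_\kappa}$ have the form $\alpha_\kappa(\Sigma_F+o(1))\alpha_\kappa^\top$. Lemma A.3(ii), applied in both directions, gives the first property. The other two hold because $\|M_{B'}f\|\ge\|M_{\alpha_\kappa}f\|$.

*Case (b).* Let $B'$ retain the $R$ leading eigenpairs of $B_I$. Let $\bar C$ be $C_I$ with the columns outside $I'$ set to zero. By A2 and A5, $\bar C$ has rank $R$, its nonzero singular values are of order $T$, and $\|C_I-\bar C\|=o(T)$. The $\sin\theta$ theorem gives $\|P_{B'}-P_{\bar C^\top}\|\to0$. By stationarity and Lemma A.3(iii),

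$$\Phi_y(B')=-(K-R)\ell_y-Ry\sigma^2-{\rm tr}(P_{C_{I'}^\top}\Omega_{|I'|})+o(1).$$

The same calculation for $I_\kappa$, with the same $I'$, gives this value for $\Phi_y(B_{I_\kappa})$. The second property holds because $B_I$ has rank $R$ when $I\subset I_\kappa$.

If $I\not\subset I_\kappa$, then $C_IC_I^\top/N\succeq P_{\alpha_\kappa}+vv^\top$ for large $T$. The right side has $R+1$ nonzero eigenvalues. Each is at most $1+\|v\|^2$, and their product is $\|M_{\alpha_\kappa}v\|^2$. Hence $\mu_{R+1}(B_I)$ is bounded away from zero. Take $f$ along the corresponding eigenvector, with $\|f\|^2=\min\{1,\mu_{R+1}(B_I)\}$. ∎

**Proof of Proposition 3.2.** Suppose inductively that $\hat t_{\kappa-1}=t^0_{\kappa-1}$. For any $t\in\bar S_\kappa$, the two intervals in (2.1) differ from $I_{\kappa-1}$ and $I_\kappa$ in $o(T)$ dates. At $t=t_\kappa^0$, both lie inside their regimes, and at any other $t$ one of them does not. By Lemma A.4, along every sequence of wrong dates the objective eventually exceeds its value at $t_\kappa^0$. Hence $\hat t_\kappa=t_\kappa^0$ for large $T$. ∎

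### A.3. Proof of Proposition 3.3

(i) Let the endpoints of $I$, divided by $T$, converge to $u\le v$. We first show that

$$\liminf W(I)/T\ge-Kc\sigma^2-\gamma(u,v).\tag{A.4}$$

Suppose that $u<v$, and let $B'\preceq B_I$ be the contribution of the regimes $a,\dots,b$ that define $\gamma(u,v)$. By A2 and A6, $B'$ has rank $r_{ab}$, and its nonzero eigenvalues diverge. If $r_{ab}>K$, then $W(I)/T\to\infty$ by Proposition 3.1 and Lemma A.3(iv). Otherwise (A.4) follows from Lemma A.3(i) and (iii) with $y=c/(v-u)$. If $I$ meets only the regimes $a,\dots,b$, then $B'=B_I$, and $W(I)/T$ converges to the right side of (A.4).

Suppose that $u=v$, and let $P=P_{\alpha_{0m}}$. Multiplying $X_I$ by $\mathbb I-P$ removes the common component and cannot increase $Q(I)$. Thus
$$W(I)\ge-\|PE_I\|^2-K\|E_I\|_{\rm sp}^2.$$
The variables $\|Pe_t\|^4$ have bounded means, so we may add $\sum_t\|Pe_t\|^4=O(T)$ to the events of the Convention. The Cauchy–Schwarz inequality then gives $\|PE_I\|^2=o(T)$. Embedding $I$ in an interval of length $\eta T$ gives $\limsup\|E_I\|^2_{\rm sp}/T\le c\sigma^2+L(\eta)$, and $L(\eta)\to0$ as $\eta\to0$. This proves (A.4).

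Now let $\tilde t/T\to\pi$ along a subsequence. For any $\pi'$ with distinct coordinates in $(0,1)$, set $t'_j=t_\kappa^0$ if $\pi'_j=\pi_\kappa^0$ for some $\kappa$, and $t_j'=\lfloor\pi_j'T\rfloor$ otherwise. Every segment of $t'$ attains the bound in (A.4). Optimality of $\tilde t$ therefore gives $G(\pi)\ge G(\pi')$.

To cover $\pi'$ with empty segments, it suffices to show that moving an unused cut into a segment cannot reduce $G$. Consider a segment with rank $r\le K$ and trace $\beta$, and a part of it with length $x'$, rank $r'$ and trace $\beta'$. We have $r'\le r$ and $\beta'\ge\beta-(r-r')\omega$, and (3.1) gives $L(x')\ge\omega x'$. So the part contributes at least $(K-r)L(x')+\beta x'$. The function $L$ is concave with $L(0)=0$, hence subadditive, and the two parts contribute at least as much as the whole. Thus $\pi$ maximizes $G$.

(ii) By (i), each estimated segment differs from its regime in $o(T)$ dates. If $\tilde t\ne t^0$, some segment is not contained in its regime, and Lemma A.4 contradicts optimality for large $T$. ∎

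### A.4. Proof of Proposition 3.4

By A4, $d\ge1$. By Proposition 3.3, it suffices to maximize $G$.

(i) If $s<d$, then $G(\pi)=-\infty$ for all $\pi\ne\pi^0$. If $s=d$ and $\pi>\pi^0$, then

$$\begin{aligned}G(\pi^0)-G(\pi)={}&\big[dL(\pi^0)-\pi^0(\beta_{01}-\beta_{00})\big]\\&+\big[d\{L(1-\pi^0)-L(1-\pi)\}-(\pi-\pi^0)(\beta_{01}-\beta_{11})\big].\end{aligned}$$

Both differences of traces are at most $d\omega$. By (3.1), $L(x)-\omega x$ is nondecreasing, and it is positive for $x>0$. So the first bracket is positive and the second is nonnegative. The case $\pi<\pi^0$ is symmetric.

(ii) The sum in (3.2) equals

$$\begin{cases}s\sqrt\pi+(s-d)\sqrt{1-\pi},&\pi<\pi^0,\\ s\sqrt{\pi^0}+s\sqrt{1-\pi^0},&\pi=\pi^0,\\ (s-d)\sqrt\pi+s\sqrt{1-\pi},&\pi>\pi^0.\end{cases}$$

By the Cauchy–Schwarz inequality, the squares of the first and third expressions are at most $s^2+(s-d)^2$. Equality holds only at $1-\pi^*$ and $\pi^*$, respectively. The square of the second is $s^2+2s^2\sqrt{\pi^0(1-\pi^0)}$. Hence (3.3) makes $\pi^0$ the only maximizer.

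Under the reverse inequality, $\pi^0\neq 1/2$, and by symmetry we take $\pi^0<1/2$. With $\vartheta=1-d/s$,

$$2\sqrt{\pi^*(1-\pi^*)}=\frac{2\vartheta}{1+\vartheta^2}>\vartheta^2>2\sqrt{\pi^0(1-\pi^0)}.$$

So $\pi^0<\pi^*<1/2$. The third branch attains the bound, and the other two do not. Thus $\pi^*$ is the only maximizer. ∎

### A.5. Proof of Proposition 3.5

Let $N$ be even, $T=2N$, $t_1^0=N+1$ and $F_t=1$. Let $\alpha_\kappa=\sqrt Nu_\kappa$, where $u_0,u_1$ are orthonormal with entries $\pm N^{-1/2}$. With independent standard normal scalars $\xi_{\kappa t}$ and $N$-vectors $z_t$, put

$$e_t=u_0\xi_{0t}+u_1\xi_{1t}+\frac1{400}M_{(u_0,u_1)}\sum_{l=0}^{399}z_{t-l}.$$

The listed assumptions clearly hold. Part (i) holds because $P_{(u_0,u_1)}$ has entries $O(1/N)$ and the moving average has finite order.

In an orthonormal basis starting with $u_0,u_1$, the matrix $X_I$ consists of two rows $Y_I$ and an independent block $\zeta_I$. The $N-2$ rows of $\zeta_I$ are i.i.d. $N(0,\Gamma)$, with $\|\Gamma\|_{\rm sp}\le1$ and ${\rm tr}\,\Gamma=|I|/400$. Write $W'(I)=Q(I)-\|\zeta_I\|^2$. The search may equivalently minimize the sum of $W'$ over the two segments.

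*The true date.* On either regime, delete the row that carries the signal, which cannot increase $Q$. The remaining matrix $A$ consists of a standard normal row $\xi^\top$ and the block $\zeta$. The inequality of Gordon (1985) bounds the mean of $\|\zeta\|_{\rm sp}$ by $(N\|\Gamma\|_{\rm sp})^{1/2}+({\rm tr}\,\Gamma)^{1/2}$. By Gaussian concentration, $\|\zeta\|_{\rm sp}\le1.05\sqrt N+O_P(1)$. Also, $\|\xi\|^2=N+o_P(N)$ and $\|\zeta\xi\|=0.05N+o_P(N)$. Hence

$$\|A\|_{\rm sp}^2\le\max(\|\xi\|^2,\|\zeta\|^2_{\rm sp})+\|\zeta\xi\|\le1.1525N+o_P(N).$$

Since $W'(I_\kappa)\ge\|\xi\|^2-2\|A\|_{\rm sp}^2$, the objective at $t_1^0$ is at least $-2.61N-o_P(N)$.

*The date $t_1^0+k$.* On each segment, project all rows on the row space of $Y_I$. This is a fit of rank two, so by independence and the law of large numbers,

$$W'(I)\le-\|\zeta_IP_{Y_I^\top}\|^2=-N\,{\rm tr}(P_{Y_I^\top}\Gamma)+o_P(N).$$

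The normalized indicator $v$ of an interval of diverging length satisfies $v^\top\Gamma v\to1$. On the left segment, the two normalized rows of $Y_I$ are within $o_P(1)$ of the normalized indicators of $I_0$ and $[t_1^0,t_1^0+k)$, because $k\to\infty$. The trace there tends to 2. On the right segment, one normalized row is within $o_P(1)$ of a normalized indicator, so the trace is at least $1-o_P(1)$. The objective is therefore at most $-3N+o_P(N)$, which is below its value at $t_1^0$ w.p.a.1. ∎

### A.6. Proof of Proposition 4.1

By (F2), $\|E\|_{\rm sp}=O_P(\sqrt T)$. Together with A2, this gives, uniformly over intervals $I\subset I_\kappa$ of length $\tau$,

$$\big\|(N\tau)^{-1}X_IX_I^\top-N^{-1}\alpha_\kappa\Sigma_F\alpha_\kappa^\top\big\|_{\rm sp}=O_P(\sqrt T/\tau+\tau^{-1/2})=o_P(\rho).$$

So w.p.a.1 every flagged date is within $\tau$ of a break. Multiplying by $M_{\alpha_{\kappa-1}}$ on both sides shows that

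$$\mathcal D(t_\kappa^0)\ge\mu_R(\Sigma_F)N^{-1}\|M_{\alpha_{\kappa-1}}\alpha_\kappa\|^2_{\rm sp}-o_P(1).$$

The leading term is bounded away from zero by A2 and A4, so every break is flagged w.p.a.1. The breaks are a positive fraction of $T$ apart. There are thus exactly $m$ groups, each containing its break and spanning at most $2\tau+1$ dates. Proposition 3.2 completes the proof. ∎
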